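# Binomial Mixture Model With Shared Trials: The Effective Sample Size of GeneFishing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the binomial mixture model when the trials of different objects are carried out together. The motivation is GeneFishing, which splits $n$ genes at random into groups of size $L$, clusters each group, and repeats this $m$ times. The resulting counts are binomial but dependent, whereas Ye and Bickel (2021) treat them as independent. We determine the cost of this dependence for arbitrary clustering rules. With i.i.d. fishing rates, the worst-case effective sample size of the empirical CDF has order $n/\{1+L\log(2m)/m\}$. A U-shaped density can be estimated at the $L_1$ rate $n^{-1/3}$ if and only if $m=\Omega(n^{2/3}+Ln^{1/3})$, and the Grenander estimator can fail to be rate optimal. If the gene profiles are i.i.d. instead, the minimax rate is $(L/n)^{1/4}$ for every $m\ge\sqrt{n/L}$.

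## 1 Introduction

The binomial mixture model is
$$s_i\overset{\rm iid}{\sim}F,\qquad X_i\mid s_1,\dots,s_n\sim{\rm Binomial}(m,s_i)\ \text{ independently}.\tag{1.1}$$
Tian et al. (2017) and Vinayak et al. (2019) obtained Wasserstein rates for estimating $F$ as $m$ grows. Ye and Bickel (2021) analyzed the empirical CDF, the histogram and the Grenander estimator, and arrived at the requirement $m=\Omega(n^{2/3})$ for monotone and U-shaped densities. Lee and Kennedy (2026) found the pointwise minimax rates for smooth densities. All of these works assume independent counts.

The application of Ye and Bickel is GeneFishing (Liu et al., 2019). In each round, the candidate genes are split at random into groups of size $L$, and each group is clustered together with some bait genes. The count $X_i$ is the number of rounds in which gene $i$ is caught, that is, clustered with the bait. Typical values are $n=21{,}000$, $L=100$ and $m=10{,}000$.

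Ye and Bickel caution that biological correlation reduces the effective sample size. There is a second source of dependence, present even for unrelated genes: one clustering run decides $L$ trials at once. With the values above, any two genes share about 47 runs. This leads to two questions.

- **Q1.** What is the effective sample size of GeneFishing, and when are confidence bands derived from (1.1) valid?
- **Q2.** How large must $m$ be to recover a U-shaped density from the dependent counts?

### 1.1 Main contributions

Let $T=nm/L$ be the total number of clustering runs.

#### 1.1.1 The effective sample size

- **[Theorem 2]** The counts satisfy a generalized Hölder inequality whose exponents do not depend on $m$.
- **[Theorems 5 and 6]** For i.i.d. rates with a bounded density, the worst-case squared Kolmogorov–Smirnov (K-S) fluctuation has order $1/n+\log(2m)/T$. As $n,m\to\infty$, Kolmogorov bands are valid for all rules if and only if $m/(L\log L)\to\infty$.

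The closest earlier tool is the inequality of Barthe et al. (2011) for random permutations, which extends Carlen et al. (2006). It implies that the counts concentrate like a read-$2L$ family (Finner, 1992; Gavinsky et al., 2015). This gives an effective sample size of order only $n/L$. We show that repeated splitting restores the full order $n$.

#### 1.1.2 Estimation under the U-shape constraint

- **[Theorem 7]** For $m\ge\min(n^{2/3},n/L)$, the minimax $L_1$ risk has order $n^{-1/3}+T^{-1/4}$.
- **[Theorem 8]** The Grenander estimator is within a factor $\log^{1/4}(2m)$ of this rate, and it does lose this factor on a polynomial range of parameters.
- **[Theorem 9]** For i.i.d. gene profiles, no number of rounds improves on $(L/n)^{1/4}$.

When $L=2$, the last model resembles the degree sequence of a graphon. Delmas et al. (2018) and Lunde and Lahiri (2026) prove limit theorems for the CDF of such degrees. Our result concerns minimax estimation of the density.

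### 1.2 Outline

Section 2 fixes notation. Section 3 answers Q1 and Section 4 answers Q2. The longer proofs are in the Appendix.

## 2 Notation

Let $n=kL$, so $T=km$. A *rule* assigns to every set $S$ of $L$ genes a probability law on $\{0,1\}^S$. It represents the data, the bait and the possibly randomized clustering algorithm. A *run* is one draw from such a law.

A *round* draws a uniform ordered partition $(S_1,\dots,S_k)$ into groups of size $L$ and makes one independent run on each group. Its output is $Y\in\{0,1\}^n$. The *rate* of gene $i$ is $s_i=\mathbb P(Y_i=1\mid\text{rule})$. Given the rule, the $m$ rounds are independent, so $X_i\sim{\rm Binomial}(m,s_i)$.

Write $F_n$ and $F_{n,m}$ for the empirical CDFs of the $s_i$ and of the $\hat s_i=X_i/m$. For a CDF $G$ on $[0,1]$, let $G^{(m)}$ be the CDF of ${\rm Binomial}(m,s)/m$ with $s\sim G$. The fluctuation caused by the rounds is
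$$W=F_{n,m}-F_n^{(m)}.$$

For $0\le x<1$ let $\beta_x\sim{\rm Beta}(j+1,m-j)$ with $j=\lfloor mx\rfloor$, and let $\beta_1=1$. Then $\mathbb P(\beta_x\ge s)=\mathbb P({\rm Binomial}(m,s)\le mx)$. With Hoeffding's inequality, this gives
$$G^{(m)}(x)=\mathbb E\,G(\beta_x),\qquad|\mathbb E\beta_x-x|\le\frac1m,\qquad\mathbb P(\pm(\beta_x-x)\ge t)\le e^{-2mt^2}\quad(t\ge0).\tag{2.1}$$

Fix $B\ge2$. Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend only on $B$.

**Assumption 1 (i.i.d. rates).** The rule is random, and its rates are i.i.d. from a distribution $F$ with density $f\le B$.

This keeps the first half of (1.1) and drops the conditional independence. Model (1.1) is the case in which every run catches its members independently with probabilities $s_i$. It is also the case $L=1$.

## 3 Estimation and Inference of $F$ under Shared Trials

### 3.1 General rates

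In this subsection the rule is fixed and arbitrary. Put $v_i=s_i(1-s_i)$. Genes with $v_i=0$ have constant counts and are omitted from sums involving $1/v_i$.

**Lemma 1 (One round).** For any functions $b_i:\{0,1\}\to[-1,\infty)$,
$$\log\mathbb E\prod_i\{1+b_i(Y_i)\}^{1/2}\le\frac12\sum_i\mathbb Eb_i(Y_i)+\frac1k\Big(\sum_i\|b_i\|_\infty\Big)^2.$$

**Proof.** We use the following inequality for $g\ge0$ (see Barthe et al., 2011, Section 4.2.2):
$$\mathbb E\prod_{j=1}^kg(S_j)\le\{\mathbb Eg(S_1)^2\}^{k/2}.\tag{3.1}$$
For completeness, take a transposition $\pi$ of two genes and replace $g$ by $\{(g^2+g^2\circ\pi)/2\}^{1/2}$. A partition and its image under $\pi$ differ in at most two groups, so by Cauchy–Schwarz the left side does not decrease. Cycling through all transpositions applies alternating orthogonal projections to $g^2$. These converge to the constant $\mathbb Eg(S_1)^2$, which proves (3.1).

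By (3.1) and Jensen's inequality, the left side of the lemma is at most $\frac k2\log A$, where $A=\mathbb E\prod_{i\in S_1}\{1+b_i(Y_i)\}$. Put $\alpha=k^{-1}\sum_i\mathbb Eb_i(Y_i)$ and $\gamma=k^{-1}\sum_i\|b_i\|_\infty\ge|\alpha|$. Expand the product. The linear terms contribute $\alpha$, and $\mathbb P(I\subset S_1)\le k^{-|I|}$ for every set $I$. Hence
$$A\le1+\alpha+(e^\gamma-1-\gamma).$$
If $\gamma\le1$, then $\log A\le\alpha+\gamma^2$. Otherwise $\log A\le\gamma\le\alpha+2\gamma^2$. ∎

**Theorem 2 (Hölder inequality for the counts).** Suppose that either

(a) $w_i=1/(2L)$ for all $i$, or

(b) $0\le w_i\le1/4$ and $\sum_iw_i/v_i\le k/16$.

Then for every $m$ and all functions $h_i\ge0$,
$$\mathbb E\prod_ih_i(X_i)^{w_i}\le\prod_i\{\mathbb Eh_i(X_i)\}^{w_i}.$$

**Proof.** Integrating out one round at a time reduces the claim to $m=1$. Normalize so that $\mathbb Eh_i(Y_i)=1$. In case (a), inequality (3.1) and the AM–GM inequality bound the left side by $\{\mathbb E\,L^{-1}\sum_{i\in S_1}h_i(Y_i)\}^{k/2}=1$.

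In case (b), let $b_i=4w_i(\sqrt{h_i}-1)$ and $H_i^2=\mathbb E(\sqrt{h_i(Y_i)}-1)^2$. Bernoulli's inequality gives $h_i^{2w_i}\le1+b_i$. Also $\mathbb Eb_i(Y_i)=-2w_iH_i^2$ and $\|b_i\|_\infty\le4w_iH_i/\sqrt{v_i}$. By Lemma 1 and Cauchy–Schwarz, the logarithm of the left side is at most
$$-\sum_iw_iH_i^2+\frac{16}k\Big(\sum_i\frac{w_i}{v_i}\Big)\sum_iw_iH_i^2\le0.\qquad∎$$

Thus any $k$ genes with rates bounded away from 0 and 1 concentrate as well as independent genes, up to a constant. For such rates and $L\ge2$, the order of the exponents cannot be improved. Indeed, let one fair coin per run decide the whole group. By (3.2) below, a common weight $w$ on $N$ genes then requires $1/w\ge1+(N-1)(L-1)/(n-1)$, while (b) permits $1/w=\max(4,64N/k)$.

**Corollary 3.** If $\sigma_i^2={\rm var}\,\phi_i(X_i)$, then
$${\rm var}\sum_i\phi_i(X_i)\le\min\Big\{2L\sum_i\sigma_i^2,\ \ 4\sum_i\sigma_i^2+\frac{16}k\Big(\sum_i\frac{\sigma_i}{\sqrt{v_i}}\Big)^2\Big\}.$$

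**Proof.** Discard the terms with $\sigma_i=0$. Take $h_i=e^{t\phi_i/w_i}$ and let $t\to0$ to get
$${\rm var}\sum_i\phi_i(X_i)\le\sum_i\sigma_i^2/w_i.\tag{3.2}$$
Now use (a), or use (b) with $w_i=\min\{1/4,\ k\sigma_i\sqrt{v_i}/(16\sum_j\sigma_j/\sqrt{v_j})\}$. ∎

### 3.2 $F$ with a density

When the rates are spread out, only a fraction of order $m^{-1/2}$ of the genes affects $W(x)$. This dilutes the dependence.

**Proposition 4 (Pointwise fluctuation).** Under Assumption 1, for $0<x<1$,
$$\mathbb EW(x)^2\le C\Big\{\frac1{n\sqrt m}+\frac1T+\frac1{nk\sqrt m\,x(1-x)}\Big\}.$$

**Proof.** Let $v(s)=s(1-s)$ and $\sigma^2(s)=\mathbb P(\beta_x\ge s)\mathbb P(\beta_x<s)$. Averaging Corollary 3 over the rule gives
$$\mathbb EW(x)^2\le\frac{4B}n\int\sigma^2+\frac{16B^2}k\Big(\int\frac\sigma{\sqrt v}\Big)^2+\frac{16B}{nk}\int\frac{\sigma^2}v.$$
The first integral is at most $Cm^{-1/2}$ by (2.1).

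For the second, put $\vartheta_s=\arcsin\sqrt s$. Chernoff's bound gives $\sigma^2(s)\le e^{-m\,{\rm KL}(x\|s)}$, where the Bernoulli divergence satisfies
$${\rm KL}(x\|s)\ge-2\log\cos(\vartheta_s-\vartheta_x)\ge(\vartheta_s-\vartheta_x)^2.$$
Since $ds/\sqrt{v(s)}=2\,d\vartheta_s$, this integral is also at most $Cm^{-1/2}$.

For the third, $v(s)\ge v(x)/2$ when $|s-x|\le v(x)/2$. Elsewhere we use the Efron–Stein inequality,
$$\sigma^2(s)/v(s)\le m\,\mathbb P({\rm Binomial}(m-1,s)=\lfloor mx\rfloor),$$
whose right side is the density of $\beta_x$ at $s$. By (2.1), each region contributes at most $C/\{\sqrt m\,v(x)\}$. ∎

The uniform bound holds for a fixed data set, so it also allows biological dependence between genes. It is proved in Appendix A.

**Theorem 5 (K-S tail bound).** Let $0<\epsilon\le1$. Fix a rule for which no interval $[l\epsilon,(l+1)\epsilon)$, $l\in\mathbb Z$, contains more than $2Bn\epsilon$ rates. Then
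$$\mathbb P(\|W\|_\infty>C\epsilon)\le C\epsilon^{-1}e^{-cn\epsilon}+Cm\,e^{-c\epsilon^2\min(n\sqrt m,\,T)}.$$
Under Assumption 1 the same bound holds unconditionally, and
$$\mathbb E\|W\|_\infty^2\le C\Big\{\frac{\log^2(2n)}{n^2}+\frac{\log(2m)}{\min(n\sqrt m,T)}\Big\}.\tag{3.3}$$

The next theorem answers Q1. It is proved in Appendix B. Let $\mathbb B$ denote a standard Brownian bridge.

**Theorem 6 (Effective sample size).** Fix a density $f\le B$ with $f\ge f_*>0$ on $[1/4,3/4]$, and consider all rules that satisfy Assumption 1 with this $f$.

(A) For all $n,m,L$, with constants depending only on $B$ and $f_*$,
$$\sup_{\rm rules}\mathbb E\|F_{n,m}-F^{(m)}\|_\infty^2\asymp\frac1n\Big\{1+\frac{L\log(2m)}m\Big\}.$$

(B) Let $n,m\to\infty$ with $L=L_n\ge2$. If $m/(L\log L)\to\infty$, then $\sqrt n(F_{n,m}-F^{(m)})$ converges weakly to $\mathbb B\circ F$ in the supremum norm, for every sequence of rules. Otherwise there are rules and a subsequence along which, for every $q>0$,
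$$\limsup\mathbb P\big(\sqrt n\|F_{n,m}-F^{(m)}\|_\infty\le q\big)<\mathbb P(\|\mathbb B\|_\infty\le q).$$

The upper bound and the weak convergence do not require $f_*>0$. Passing from $F^{(m)}$ to $F$ adds a bias of at most $Cm^{-1/2}$ by (2.1), as in Ye and Bickel (2021).

## 4 Estimation of $F$ with U-shape Constraint

### 4.1 Model

Let $\mathcal F$ be the class of densities on $[0,1]$, bounded by $B$, that are first nonincreasing and then nondecreasing. Either part may be empty. This class contains the bounded U-shaped densities of Ye and Bickel. Define
$$\mathcal R=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \sup_{\rm rules}\ \mathbb E\|\hat f-f\|_1,$$
where the rules satisfy Assumption 1, and $\hat f$ may use all the partitions and all the outcomes.

We also consider placing independence on the genes themselves.

**Assumption 2 (i.i.d. profiles).** Let $L\ge2$. The genes have i.i.d. profiles $Z_1,\dots,Z_n$. A run on $S$ applies a fixed permutation-equivariant Markov kernel to $(Z_i)_{i\in S}$. The population rate $s_i^*=\mathbb P(Y_i=1\mid Z_i)$ has distribution $F$ with density $f\in\mathcal F$.

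Let $\mathcal R^*$ be the corresponding minimax risk, over all such profile laws and kernels.

### 4.2 Method

Let $H_KG$ be the histogram of a distribution $G$ on the bins $[0,1/K],(1/K,2/K],\dots$. For any two distributions,
$$\|H_KG-H_KG'\|_1\le2\sum_{l=1}^{K-1}|G(l/K)-G'(l/K)|.\tag{4.1}$$
Our estimator is $H_KF_{n,m}$, with
$$K=\lfloor\min(n^{1/3},m^{1/2},T^{1/4})\rfloor\quad\text{under Assumption 1},$$
$$K=\lfloor\min(m^{1/2},k^{1/4})\rfloor\quad\text{under Assumption 2}.$$
For nonincreasing $f$ we compare it with the Grenander estimator $\tilde f_{n,m}$. This is the left derivative of the least concave majorant $\tilde F$ of $F_{n,m}$ on $[0,1]$.

### 4.3 Analysis

The following theorem answers Q2. It is proved in Appendix C.

**Theorem 7 (Minimax risk).** For all $n,m,L$,
$$c\{n^{-1/3}+n^{-1/6}m^{-1/4}+T^{-1/4}\}\le\mathcal R\le C\{n^{-1/3}+m^{-1/2}+T^{-1/4}\},$$
and the histogram achieves the upper bound. In particular:

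- $\mathcal R\asymp n^{-1/3}+\{L/(nm)\}^{1/4}$ whenever $m\ge\min(n^{2/3},n/L)$.
- $\mathcal R=O(n^{-1/3})$ if and only if $m=\Omega(n^{2/3}+Ln^{1/3})$.

The exponent $1/4$ arises because $T$ runs cannot detect a coordinated displacement of the rates of size $T^{-1/2}$. If the displacement oscillates on the scale $T^{-1/4}$, it changes the density by $T^{-1/4}$ and preserves monotonicity. The proof of this lower bound also applies when the $T$ groups are chosen adaptively.

**Theorem 8 (Grenander estimator).** Under Assumption 1 with $f$ nonincreasing,
$$\mathbb E\|\tilde f_{n,m}-f\|_1\le C\{n^{-1/3}+m^{-1/2}+T^{-1/4}\}\log^{1/4}(2m).$$
Fix $\delta>0$ and let $n\to\infty$ with $m\ge kn^\delta$ and $T\le n^{4/3-\delta}$. Then the worst-case risk of $\tilde f_{n,m}$ over such densities and rules has exact order $(\log n/T)^{1/4}$, with constants depending on $B$ and $\delta$. In the same range, $\mathcal R\asymp T^{-1/4}$.

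This range includes the choice $m\asymp n^{2/3}$ of Ye and Bickel whenever $L\asymp n^a$ with $1/3<a\le1$. The loss occurs because the concave majorant follows the largest local fluctuations of $W$. The proof is in Appendix D.

**Theorem 9 (I.i.d. profiles).** For all $n,m$ and $L\ge2$,
$$c\,(L/n)^{1/4}\le\mathcal R^*\le C\{m^{-1/2}+(L/n)^{1/4}\},$$
and the histogram achieves the upper bound. The lower bound holds even if the kernel is known and the profiles are observed.

So the rate $n^{-1/3}$ is unattainable under Assumption 2, even for $L=2$ and arbitrarily large $m$. The proof is in Appendix E.

The cutoff of the U shape is less affected than the density.

**Corollary 10 (Cutoff).** Under Assumption 1, suppose that $f=a$ on $[\mu,c_r]$ and $f\ge a+\delta$ on $(c_r,1]$, with $\delta>0$. For $\lambda\in[a+\delta/4,a+3\delta/4]$, let $\hat c$ minimize $F_{n,m}(x^-)-\lambda x$ over $[\mu,1]$. This is where the increasing Grenander fit crosses the level $\lambda$. Then
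$$\mathbb E|\hat c-c_r|\le C\delta^{-1}\big\{n^{-1/2}+m^{-1/2}+\sqrt{\log(2m)/T}\big\}.$$

**Proof.** On $[\mu,1]$, the function $F(x)-\lambda x$ exceeds its value at $c_r$ by at least $\delta|x-c_r|/4$. Hence $|\hat c-c_r|\le8\|F_{n,m}-F\|_\infty/\delta$. Apply the upper bound of Theorem 6(A) and (2.1). ∎

## 5 Discussion

Shared trials impose two requirements that model (1.1) does not reveal. Kolmogorov bands need $m\gg L\log L$, and cube-root density estimation needs $m=\Omega(Ln^{1/3})$. For $n=21{,}000$ and $L=100$, these scales are about 460 and 2,760, while $n^{2/3}\approx760$. The customary $m=10{,}000$ exceeds all three, although our constants are not explicit.

Two questions remain open. When $m\ll\min(n^{2/3},n/L)$, the bounds of Theorem 7 do not match. The results of Lee and Kennedy (2026) suggest that deconvolution gains a logarithmic factor there. Also, our lower bounds are worst cases over rules, and we do not know whether spectral clustering attains them.

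# Appendix

## A Proof of Theorem 5

We reveal the rounds one at a time and stop if too many counts are predicted to end in one window. The stopping device is familiar from the differential equation method (Wormald, 1995).

**Test functions.** Every interval $I$ contains at most $2Bn(|I|+2\epsilon)$ rates. Integrating over level sets gives, for every unimodal $g:[0,1]\to[0,1]$,
$$\sum_ig(s_i)\le2Bn\Big(\int g+2\epsilon\Big).\tag{A.1}$$
Let $d=\lceil m\epsilon\rceil$ and $\nu=nd/m\ge n\epsilon$. On the integers, define
$$\rho_l(x)=\frac1d\sum_{j=ld}^{(l+1)d-1}\mathbb I(x\le j),\qquad\theta_l=\rho_{l+1}-\rho_{l-1}.$$
At most $C\min(m,1/\epsilon)$ of these functions are nonconstant on $\{0,\dots,m\}$. Since $\theta_l=1$ on $[ld,(l+1)d]$,
$$|\rho_l(x+1)-\rho_l(x)|\le\theta_l(x+y)/d\qquad\text{for }y\in\{0,1\}.\tag{A.2}$$

Let $\mathbb E_r$ denote expectation given the first $r$ rounds. Put $U_r(\phi)=\sum_i\mathbb E_r\phi(X_i)$ and $V(\phi)=\sum_i{\rm var}\,\phi(X_i)$.

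The function $\theta_l$ is supported on at most $3d$ consecutive integers. The binomial probability of such a set is unimodal in $s$, with integral at most $3d/m$. Also ${\rm var}\,\mathbb I(X_i\le j)\le e^{-2m(s_i-j/m)^2}$. Hence (A.1) and the convexity of the variance give
$$V(\theta_l)\le U_0(\theta_l)\le10B\nu,\qquad V(\rho_l)\le Cn(m^{-1/2}+\epsilon).\tag{A.3}$$

**A supermartingale.** Let $N$ be the first $r$ with $\max_lU_r(\theta_l)>11B\nu$, or $N=m$ if there is none. Let $\phi$ be one of the $\rho_l$ or $\theta_l$, and let $|\lambda|\le1/2$. Put
$$h_{i,r}=\mathbb E_re^{2\lambda\phi(X_i)},\qquad\Pi_r=\prod_ih_{i,r}^{1/2}.$$
Given the first $r-1$ rounds, $h_{i,r}/h_{i,r-1}=1+b_i(Y_{i,r})$, where $Y_{i,r}$ is the outcome in round $r$ and $b_i(Y_{i,r})$ has mean zero. With $X_i'=X_i-Y_{i,r}$,
$$\|b_i\|_\infty\le C|\lambda|\,\mathbb E_{r-1}|\phi(X_i'+1)-\phi(X_i')|.$$
On $\{N\ge r\}$, inequality (A.2) therefore gives
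$$\sum_i\|b_i\|_\infty\le\frac{C|\lambda|}d\max_lU_{r-1}(\theta_l)\le\frac{C|\lambda|n}m.$$
On this event, Lemma 1 yields $\mathbb E_{r-1}\Pi_r\le\Pi_{r-1}\exp\{C\lambda^2n^2/(km^2)\}$. Thus $\mathbb E\Pi_N\le\Pi_0\exp(C\lambda^2n^2/T)$.

Jensen's inequality gives $\Pi_N\ge e^{\lambda U_N(\phi)}$. The bound $e^y\le1+y+y^2$ for $|y|\le1$ gives $\Pi_0\le e^{\lambda U_0(\phi)+2\lambda^2V(\phi)}$. Optimizing over $\lambda$, we obtain
$$\mathbb P(|U_N(\phi)-U_0(\phi)|\ge u)\le2\exp\Big[-c\min\Big\{u,\frac{u^2}{V(\phi)},\frac{u^2T}{n^2}\Big\}\Big].$$

**Conclusion.** Apply this bound to each $\theta_l$ with $u=B\nu$, and to each $\rho_l$ with $u=n\epsilon$. By (A.3), the total failure probability is at most
$$C\min(m,1/\epsilon)\exp[-c\min\{n\epsilon,\ n\sqrt m\,\epsilon^2,\ T\epsilon^2\}].$$
Outside the failure event, $N=m$ and $|\sum_i\rho_l(X_i)-U_0(\rho_l)|\le n\epsilon$ for all $l$.

If $d=1$, this says $\|W\|_\infty\le\epsilon$. If $d\ge2$, then $\nu\le2n\epsilon$, and each $\mathbb I(\cdot\le j)$ lies between $\rho_{l-1}$ and $\rho_{l+1}$ for some $l$. Hence (A.3) gives $\|W\|_\infty\le(1+20B)\epsilon$.

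Under Assumption 1, Chernoff's bound shows that the hypothesis on the rates fails with probability at most $2\epsilon^{-1}e^{-Bn\epsilon/3}$. Integrating the tail bound gives (3.3). ∎

## B Proof of Theorem 6

### B.1 Coin rules

Draw $t_1,\dots,t_n$ i.i.d. from $f$. Let the functions $\psi_a$ be supported on disjoint subintervals of $[1/4,3/4]$, with $|\psi_a|\le1/4$. In a *coin rule*, each run draws independent signs $\xi_a\in\{-1,1\}$. It then catches each member $i$ independently with probability
$$t_i+\sum_a\xi_a\psi_a(t_i).$$

Under the law $P$ all signs are fair, so $s_i=t_i$. Under $Q_a$ the sign $\xi_a$ has mean $\tau$ and the others are fair, so $s_i=t_i+\tau\psi_a(t_i)$. In both cases the rates are i.i.d.

Regard these as joint laws of the $t_i$, the signs, the partitions and the outcomes. The ratios $dQ_a/dP=\prod_{\rm runs}(1+\tau\xi_a)$ are independent under $P$. So the average $\bar Q$ of $M$ of the laws $Q_a$ satisfies
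$$\chi^2(\bar Q\|P)=\frac{(1+\tau^2)^T-1}M\le\chi:=\frac{e^{T\tau^2}}M.\tag{B.1}$$

**Lemma 11.** Let $f$ be as in Theorem 6. Suppose that $M$ of the functions are $\psi_a=-\frac14\mathbb I_{J_a}$, where $J_a$ is an interval of length $\ell$ with midpoint $x_a$. Let $0<\tau\le\ell$, $p=\min_a\mathbb P(|\beta_{x_a}-x_a|\le\ell/4)$ and $\eta=f_*p\tau/4$. Then
$$\mathbb E_P\|F_{n,m}-F^{(m)}\|_\infty^2\ge\frac{\eta^2}{1+\chi},$$
$$P\Big(\max_aW(x_a)<\frac\eta2\Big)\le\sqrt\chi+\frac C{\eta^2\min(n\sqrt m,T)}+\frac C{n\eta}.$$

**Proof.** Let $G_n$ be the empirical CDF of the $t_i$. Under $Q_a$, the difference $(F_n^{(m)}-G_n^{(m)})(x_a)$ is an average of $n$ i.i.d. variables in $[0,1]$, with mean
$$\eta_a=\int_{J_a}\mathbb P(t-\tau/4\le\beta_{x_a}<t)f(t)\,dt\ge\eta.$$
Since $W(x_a)$ has mean zero and $G_n^{(m)}$ has mean $F^{(m)}$, we get $\mathbb E_{\bar Q}\|F_{n,m}-F^{(m)}\|_\infty\ge\eta$. Cauchy–Schwarz and (B.1) give the first claim.

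Under $Q_a$ the rates have density at most $2B$. By Proposition 4, $(F_{n,m}-G_n^{(m)})(x_a)$ has mean $\eta_a$ and variance at most $C/\min(n\sqrt m,T)+\eta_a/n$. Chebyshev's inequality now bounds the $\bar Q$-probability that $\max_a(F_{n,m}-G_n^{(m)})(x_a)<\eta/2$. Passing to $P$ costs at most $\sqrt\chi$, and $G_n=F_n$ under $P$. ∎

### B.2 Part (A)

By (2.1) and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality,
$$\mathbb E\|F_n^{(m)}-F^{(m)}\|_\infty^2\le\mathbb E\|F_n-F\|_\infty^2\le C/n.$$
Together with (3.3), this gives the upper bound.

In model (1.1), ${\rm var}\,F_{n,m}(1/2)\ge c/n$, because $f\ge f_*$ on $[1/4,3/4]$ keeps $F^{(m)}(1/2)$ away from 0 and 1.

For the other term, take $M=\lceil m^{1/8}\rceil$ consecutive intervals of length $\ell=m^{-1/4}/8$, starting at $1/2$. Put $\tau=c_0\sqrt{\log(2m)/T}$. As $T\ge m$, an absolute constant $c_0\le1/4$ can be chosen so that $\tau\le\ell$. Then $\chi\le2$, and $\chi\to0$ as $m\to\infty$. The number $p$ is positive for each $m$ and tends to 1, so it is bounded below. Lemma 11 gives the lower bound $c\log(2m)/T$.

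### B.3 Part (B)

Let $\mathbb G_n=\sqrt n(F_n^{(m)}-F^{(m)})$. By (2.1), Donsker's theorem and asymptotic equicontinuity, $\mathbb G_n$ converges weakly to $\mathbb B\circ F$. Since $m\to\infty$, the condition $m/(L\log L)\to\infty$ is equivalent to $L\log m/m\to0$. In that case (3.3) gives $\sqrt n\|W\|_\infty\to0$ in probability, which proves the convergence.

Otherwise, use the coin rule of Section B.2 and pass to a subsequence with $n\tau^2\to\gamma\in(0,\infty]$. The probability bound in Lemma 11 tends to zero, and all the $x_a$ tend to $1/2$. So, with probability tending to one,
$$\sqrt n\|F_{n,m}-F^{(m)}\|_\infty\ge\mathbb G_n(1/2)+c\sqrt n\,\tau.$$
If $\gamma=\infty$, the coverage tends to zero.

If $\gamma<\infty$, then $n/T\to0$, and Proposition 4 gives $\sqrt nW(x)\to0$ in probability for each fixed $x\in(0,1)$. Apply the portmanteau theorem on finite sets that increase to a dense set. The upper limit of the coverage is then at most
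$$\mathbb P\big(\|\mathbb B\|_\infty\le q,\ \mathbb B(F(1/2))\le q-c\sqrt\gamma\big).$$
This is less than $\mathbb P(\|\mathbb B\|_\infty\le q)$, because $0<F(1/2)<1$ and the Brownian bridge has full support. ∎

## C Proof of Theorem 7

**Bias.** We first show that
$$\|H_KF^{(m)}-f\|_1\le C/K\qquad\text{for }f\in\mathcal F,\ K\le\sqrt m.\tag{C.1}$$
The total variation of $f$ is at most $2B$, so $\|H_KF-f\|_1\le2B/K$. Taking $f$ right-continuous, we have
$$|F(z)-F(x)-f(x)(z-x)|\le\int(|z-x|-|y-x|)_+\,|df|(y).$$
Put $z=\beta_x$ and use (2.1):
$$|F^{(m)}(x)-F(x)|\le\frac Bm+\frac C{\sqrt m}\int e^{-2m(y-x)^2}|df|(y).$$
Summed over a grid of spacing $1/K\ge m^{-1/2}$, this is at most $Cm^{-1/2}$. Now (4.1) gives (C.1).

**Upper bound.** Each bin mass of $F_n^{(m)}$ is an average of i.i.d. variables in $[0,1]$. Hence
$$\mathbb E\|H_KF_n^{(m)}-H_KF^{(m)}\|_1\le\sqrt{K/n}\le1/K.$$
Our choice of $K$ ensures $n\sqrt m\ge K^4$, $T\ge K^4$ and $nk\sqrt m\ge K^5$. So Proposition 4 gives $\mathbb EW(l/K)^2\le CK^{-4}$ for $0<l<K$. By (4.1), $W$ contributes at most $C/K$ to the risk. With (C.1), the total risk is at most $C/K$.

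**Setup for the lower bounds.** Let $f_0(x)=3/2-x$, with CDF $F_0$. Fix a smooth function $g$ supported in $(0,1)$, with $0\le g\le1/4=g(1/2)$. For an integer $J\ge1$, put $h=1/(2J)$ and
$$g_l(x)=g\big((x-1/4)/h-l\big),\qquad0\le l<J.$$
Let $c_1>0$ be a small constant. We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.12):

- Two hypotheses with bounded KL divergence force a risk of at least a constant times their $L_1$ distance.
- For a cube of $J$ disjointly supported perturbations whose neighbors have bounded KL divergence, the risk is at least $cJ$ times the $L_1$ distance between neighbors.

**The term $T^{-1/4}$.** Use the coin rule with base density $f_0$, the single function $\psi=\sum_lg_l$, and $\tau=c_1h^2$. The map $\Psi(t)=t+\tau\psi(t)$ satisfies $|\Psi'-1|\le Cc_1h$ and $|\Psi''|\le Cc_1$. Under $Q_1$ the rates have density $f_1$, where
$$f_1(\Psi(t))=f_0(t)/\Psi'(t).$$
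The derivative of the right side is $-(\Psi'+f_0\Psi'')/\Psi'^2<0$. So $f_1$ is decreasing and belongs to $\mathcal F$.

The difference $(F_0-F_1)(\Psi(t))=F_0(\Psi(t))-F_0(t)$ vanishes at the ends of each of the $J$ cells. It is at least $\tau/8$ at their midpoints. Therefore
$$\|f_1-f_0\|_1\ge J\tau/4=c_1h/8.\tag{C.2}$$
With $J=\lceil T^{1/4}\rceil$, the divergence in (B.1) is bounded. Hence $\mathcal R\ge cT^{-1/4}$.

**The other two terms.** These hold already in model (1.1), and the term $n^{-1/3}$ is classical (Birgé, 1987). For $\omega\in\{0,1\}^J$, let $f_\omega=f_0+c_1h^2\sum_l\omega_lg_l'$. These densities are decreasing, take values in $[1/2,3/2]$, and neighbors are at $L_1$ distance $ch^2$.

For one count, the $\chi^2$ divergence between neighbors is at most $Ch^3$, by data processing. For a second bound, let $p_j(s)=\mathbb P({\rm Binomial}(m,s)=j)$. Integration by parts bounds the divergence by
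$$2(m+1)\sum_j\Big(\int c_1h^2g_l\,p_j'\Big)^2\le Cmh^6\sup_{1/4\le s\le3/4}\sum_jp_j'(s)^2\le Ch^6m^{3/2}.$$
The last step uses $\sum_jp_j'^2/p_j=m/\{s(1-s)\}$ and $\max_jp_j(s)\le Cm^{-1/2}$ on $[1/4,3/4]$.

Choose $h\asymp\max(n^{-1/3},n^{-1/6}m^{-1/4})$. Then the divergence for $n$ counts is bounded, and $\mathcal R\ge cJh^2\ge ch$. ∎

## D Proof of Theorem 8

### D.1 Upper bound

Let $\bar f$ equal $(m+1)\mathbb P(X_1=j)$ on $[\frac j{m+1},\frac{j+1}{m+1})$, and let $\bar F$ be its CDF. This value is the mean of $f$ under ${\rm Beta}(j+1,m-j+1)$, so $\bar f$ is nonincreasing and at most $B$. Also $\|\bar F-F^{(m)}\|_\infty\le B/m$. Comparing $\bar f$ with its histogram on $\lfloor\sqrt m\rfloor$ bins, and using (4.1) and (C.1), gives $\|\bar f-f\|_1\le Cm^{-1/2}$.

Put $h=n^{-1/3}+m^{-1/2}+(\mathbb E\|W\|_\infty)^{1/2}$. We may assume $h<1/2$. Let $D=F_{n,m}-\bar F$ and
$$\Omega(y)=\sup_{|z-y|\ge h}\frac{|D(z)-D(y)|}{|z-y|}.$$

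The process $F_n^{(m)}-F^{(m)}$ is a conditional expectation of the centered empirical CDF of an i.i.d. sample from $F^{(m)}$. On an interval of length $u\ge1/m$, the oscillation of the latter has mean at most $C\sqrt{u/n}$. This follows from the DKW inequality, applied conditionally on the number of points in the interval. Summing over the scales $u=2^jh$ gives
$$\mathbb E\Omega(y)\le C\{(nh)^{-1/2}+(\mathbb E\|W\|_\infty+1/m)/h\}\le Ch.$$

The min–max formula $\tilde f_{n,m}(x)=\inf_{y<x}\sup_{z\ge x}\frac{F_{n,m}(z)-F_{n,m}(y)}{z-y}$ implies, for almost every $x\in[h,1-h]$,
$$\bar f(x+h)-\Omega(x+h)\le\tilde f_{n,m}(x)\le\bar f(x-h)+\Omega(x-h).$$
Thus $\mathbb E\int_h^{1-h}|\tilde f_{n,m}-\bar f|\le Ch$. Since $\int\tilde f_{n,m}\le1=\int\bar f$ and $\bar f\le B$, the two end intervals also contribute at most $Ch$. The claim follows from (3.3) and $(n\sqrt m)^{-1/4}\le n^{-1/3}+m^{-1/2}$.

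In the stated range, $T^{-1/4}$ dominates $n^{-1/3}$ and $m^{-1/2}$, and $\log m\asymp\log n$. So it remains to prove the lower bound there.

### D.2 Lower bound

Take $f=f_0$, and put
$$M=\lceil n^{\delta/8}\rceil,\qquad\tau^2=\frac{\delta\log n}{16T},\qquad h=A\sqrt\tau,\qquad\ell=h/M,$$
where $A$ is a constant chosen below. The hypotheses give $n^\delta\le m\le T\le n^{4/3-\delta}$. For large $n$, they also give
$$mh^2\ge n^{\delta/2},\qquad nh^3\ge n^{3\delta/4},\qquad n\sqrt m\ge n^{\delta/4}T.\tag{D.1}$$
Moreover $\tau\le\ell$ for large $n$, $\ell\sqrt m\to\infty$, $n\tau\to\infty$ and $\chi\to0$.

Place $\lfloor1/(10h)\rfloor$ consecutive cells of length $5h$ in $[1/4,3/4]$. Split the first fifth of each cell into $M$ intervals, each with its own fair coin as in Lemma 11. Let $y$ be the point at distance $3h$ from the left end of a cell.

Replace the counts of the genes whose rates lie in coin intervals by fresh independent binomials. The resulting empirical CDF $F'_{n,m}$ follows model (1.1). Put $\Delta=F_{n,m}-F'_{n,m}$ and $G=F'_{n,m}-F_0$. By (3.3) with $L=1$ and (D.1), $\|F'_{n,m}-F_n^{(m)}\|_\infty=o_P(\tau)$.

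For each cell, the following statements hold with probability tending to one, uniformly in the cell.

1. $\|\Delta\|_\infty\le C_0\tau$, with $C_0$ independent of $A$. This follows from Theorem 5.
2. $\Delta=0$ on $[y-h,y+h]$. Indeed, the coin intervals are at distance at least $2h$ from $y$. All old and new proportions are within less than $h$ of their rates, except with probability $4ne^{-2mh^2}$.
3. $\Delta(x)\ge c\tau$ at some point $x$ in the first fifth of the cell. This follows from Lemma 11.
4. $|G(z)-G(y)|\le o(1)\{(z-y)^2+h^2\}$ uniformly in $z$. Indeed, $F_0$ is quadratic, so $\|F_0^{(m)}-F_0\|_\infty\le C/m$ by (2.1). Bernstein's inequality and a union bound over lattice intervals then bound the left side by $C\sqrt{(|z-y|+h)\log n/n}+C/m$. Now use (D.1).

Choose $A^2=4C_0$. Statements 1 and 2 give $\Delta(z)\le(z-y)^2/4$ for all $z$. Since $F_0''=-1$, statement 4 then gives
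$$F_{n,m}(z)\le F_0(y)+G(y)+o(\tau)+f_0(y)(z-y)\qquad\text{for all }z.$$
The right side is affine in $z$, so $(\tilde F-F_0)(y)\le G(y)+o(\tau)$. On the other hand, statements 3 and 4 give $(\tilde F-F_0)(x)\ge G(y)+c\tau-o(\tau)$.

Hence the expected $L_1$ error on each cell is at least $c\tau/2$ for large $n$. Summing over the cells gives a risk of at least a constant times $\tau/h\asymp(\log n/T)^{1/4}$. ∎

## E Proof of Theorem 9

**Upper bound.** Given $Z_i$, the rate $s_i$ is a U-statistic of order $L-1$ in the other $n-1$ profiles. Its kernel takes values in $[0,1]$ and its mean is $s_i^*$. Since $\lfloor(n-1)/(L-1)\rfloor\ge k$, the inequality of Hoeffding (1963) for U-statistics gives
$$\mathbb P(\pm(s_i-s_i^*)\ge t\mid Z_i)\le e^{-2kt^2}.$$
Therefore $\mathbb I(s_i\le y)\ne\mathbb I(s_i^*\le y)$ with probability at most $B\int e^{-2k(s-y)^2}ds\le Ck^{-1/2}$. As the $s_i^*$ are i.i.d., $\mathbb E|F_n(y)-F(y)|\le Ck^{-1/2}$ for every $y$. By (2.1), the same bound holds for $F_n^{(m)}-F^{(m)}$.

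The first bound in Corollary 3 gives $\mathbb EW(x)^2\le1/(2k)$. By (4.1) and (C.1), the risk of the histogram is at most $C(1/K+Kk^{-1/2})\le C/K$.

**Lower bound.** Take $f_0,\psi,\tau$ from the two-point construction in Appendix C, now with $J=\lceil k^{1/4}\rceil$. Let $Z_i=(t_i,\zeta_i,\omega_i)$, where $t_i\sim f_0$, $\zeta_i=\psi(t_i)$, and $\omega_i$ is an independent ${\rm Bernoulli}(q)$ mark.

The kernel catches the members of a group independently. Gene $i$ is caught with probability $t_i+\zeta_i$ if no other member is marked, and with probability $t_i-\zeta_i$ otherwise. Thus
$$s_i^*=t_i+\{2(1-q)^{L-1}-1\}\psi(t_i).$$

Choose $q_0$ and $q_1$ so that the factor in braces equals $0$ and $\tau$, respectively. The densities of $s_i^*$ are then $f_0$ and $f_1$. We have $\frac1{2(L-1)}\le q_0\le\frac12$ and $|q_1-q_0|\le\frac\tau{L-1}$. So the KL divergence between the two laws of $(Z_1,\dots,Z_n)$ is at most
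$$\frac{n(q_1-q_0)^2}{q_0(1-q_0)}\le8k\tau^2\le C.$$
The kernel is the same under both hypotheses, so the rounds add no information. By (C.2), $\mathcal R^*\ge ck^{-1/4}$. ∎
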